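# Optimal product datasets for learning a unitary transformation under imperfect training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few mixed training states determine an $n$-qubit unitary if the model fits them exactly. Product states are the simplest data to prepare, and we determine how much training error they can tolerate. We first show that the known dataset of $n+1$ elementary product states has the smallest possible size in its class, but tolerates an error of at most $O(4^{-n})$. We then prove that the best dataset of $t$ product states, for any fixed $t\ge2$, tolerates an error of order $n^{-1-2/(3t-3)}$, up to logarithmic factors. In particular, two weakly polarized product states determine every unitary at training error about $n^{-5/3}$, and no two product states achieve a better exponent. For sites of dimension $d$, the number $3t-3$ becomes $(d^2-1)(t-1)$. A tolerance independent of $n$ requires exponentially many product states. The proof also gives the optimal order of the time needed to address one of $n$ uncoupled qudits with $t$ global fields.

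## I. Introduction

A quantum machine learning model learns a unitary by matching its action on a set of training states. With pure inputs and no ancilla, an arbitrary $n$-qubit unitary requires $2^n$ states [1, 2]. Yu, Zhao, Zhao and Wang [1] showed that mixed inputs remove this cost. Two generic mixed states suffice, as also follows from earlier work on gate characterization [3]. Because generic mixed states are hard to prepare, they proposed a second dataset, made of $n+1$ tensor products of pure and maximally mixed qubits.

These results assume that the training error is zero. A dataset can be sufficient in this sense while a badly wrong model fits it almost perfectly. The product dataset of Ref. [1] therefore suggests a question: *how much training error can a small dataset of product states tolerate?*

Existing quantitative results concern other regimes. Fidelity bounds for pure probes [4–7] need at least $2^n$ inputs. A small random sample of pure product states suffices when the circuits involved are small [8]. A recent general comparison of training and testing distributions covers mixed inputs [9], but its bound has an additive bias term and requires a positive expressivity parameter. To our knowledge, no bounded number of product states was known to tolerate even an inverse-polynomial error for arbitrary unitaries.

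In this work, we construct such datasets and find the optimal exponent for every fixed dataset size and local dimension. Two effects set the exponent. A useful product state must be close to maximally mixed on almost every site, which costs a factor $n^{-1}$. The local data of the $n$ sites must also fit into a space of dimension $D=(d^2-1)(t-1)$. Some two sites then look almost alike, which costs a factor $n^{-2/D}$. The main difficulty is to prove that no model, however entangling, can hide substantially better than the swap of two such sites.

We state the results and explain their ideas below. Complete proofs are in the Appendix.

## II. Main results on product datasets

### A. The training tolerance problem

Consider $n$ sites of dimension $d$, and put $N=d^n$ and $\operatorname{tr}=\operatorname{Tr}/N$. We identify a dataset $\mathcal D$ with its inputs $\rho_1,\dots,\rho_t$. For a target $U$ and a unitary model $V$, write $W=U^\dagger V$. As in Ref. [1], the empirical risk and the quantum risk are

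$$
\hat R(W)=\frac1t\sum_{j=1}^t\|W\rho_jW^\dagger-\rho_j\|_1^2,
\qquad
R(W)=\frac{N}{N+1}\left(1-|\operatorname{tr}W|^2\right).
$$

Here $\|\cdot\|_1$ is the trace norm, and $R$ is the Haar-average infidelity. We define the *tolerance* of $\mathcal D$ at risk $\epsilon$ by

$$
\Delta_\epsilon(\mathcal D)=\min\{\hat R(W):R(W)\ge\epsilon\}.
$$

Training to an error below $\Delta_\epsilon(\mathcal D)$ guarantees risk below $\epsilon$, for every target and model. No larger threshold does. The dataset is *sufficient* if $\hat R=0$ implies $R=0$.

A *product dataset* has inputs $\rho_j=\rho_{1j}\otimes\cdots\otimes\rho_{nj}$. Let $\Delta_\epsilon(n,t)$ be the supremum of the tolerance over product datasets of size $t$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$ and $t$ and may change between lines. Logarithms are natural.

**Theorem 1 (Optimal tolerance).** *Fix $d,t\ge2$ and let $D=(d^2-1)(t-1)$. For all sufficiently large $n$ and all $1/n\le\epsilon\le1/2$,*

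$$
\frac{c}{\log n}\cdot\frac{\epsilon^2}{n^{1+2/D}}
\;\le\;\Delta_\epsilon(n,t)\;\le\;
C\log n\,\log^2\!\Big(\frac2\epsilon\Big)\cdot\frac{\epsilon^2}{n^{1+2/D}}.
$$

*One sufficient dataset attains the lower bound for all these $\epsilon$.*

For two, three and four product states of qubits, the powers of $n$ are $n^{-5/3}$, $n^{-4/3}$ and $n^{-11/9}$. Taking $d=2^k$ covers states that are entangled within fixed blocks of $k$ qubits.

### B. Datasets with elementary product states

Call a product state of qubits *elementary* if every factor is pure or maximally mixed. The dataset $\mathcal D_1$ of Ref. [1] consists of $|+\rangle\langle+|^{\otimes n}$ and the $n$ states that have $|0\rangle\langle0|$ on one qubit and $I/2$ on the others.

**Proposition 2.** *Every sufficient dataset of elementary product states has at least $n+1$ members. For $n\ge2$, we have $\Delta_{1/2}(\mathcal D_1)\le64\cdot4^{-n}$.*

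Thus $\mathcal D_1$ has optimal size in its class, but a worst-case guarantee from it needs exponentially accurate training. The size bound adapts the matching arguments behind Tarsi's lemma [10] and product satisfiability [11].

### C. Stable datasets with weakly polarized states

Let $\mathfrak g$ be the space of traceless Hermitian $d\times d$ matrices, with norm $|a|^2=\operatorname{Tr}(a^2)/d$. We assign to each site a tuple of fields $x=(a_1,\dots,a_t)\in\mathfrak g^t$. Define the linear space

$$
L=\{x\in\mathfrak g^t: a_1\text{ is diagonal and the first row of }a_2\text{ is real}\}.
$$

It has dimension $D$. A change of basis brings any tuple into $L$: diagonalize $a_1$, then adjust the phases of the basis vectors.

Fix a base point $x_*\in L$ as follows. The diagonal entries of $a_1$ have $d(d-1)$ distinct nonzero differences. The matrix $a_2$ has zero diagonal and all other entries equal to one. The remaining $a_j$ vanish.

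Given points $x_i=(a_{i1},\dots,a_{it})\in L$ for $1\le i\le n$, let

$$
H_j=\sum_{i=1}^n a_{ij}^{(i)},
$$

where the superscript indicates the site on which the matrix acts. Our main technical result is the following inequality.

**Proposition 3 (Expansion from separated fields).** *There is a cube $\Omega\subset L$ centered at $x_*$, depending only on $d$ and $t$, with the following property. If $x_1,\dots,x_n\in\Omega$ have pairwise distances at least $\delta\in(0,1]$, then every unitary $W$ satisfies*

$$
1-|\operatorname{tr}W|^2\le\frac C\delta\,\max_j\frac{\|[H_j,W]\|_1}{N}.
$$

The constant is independent of $n$. The swap of two sites at distance $\delta$ shows that the factor $1/\delta$ is optimal.

To prove it, we regard the $H_j$ as control fields. A weak resonant pulse of duration $O(1/\delta)$ selects sites by one frequency, and $D$ frequencies locate a site. Group commutators intersect these selections, as they implement conjunction in Barrington's construction [12]. The resulting pulse rotates one site, so it moves every operator that is traceless on that site.

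This alone is not enough. Different components of $W$ need different pulses, and a trace-norm bound on $[H_j,W]$ does not split over the components. We therefore add Gaussian noise to the pulses. The noise preserves their selectivity, but hides the selected frequency so well that one fixed distribution of pulses controls all components at once.

We now define the *grid dataset*. Choose $n$ points of a cubic grid in $\Omega$ with spacing $\delta=cn^{-1/D}$. Let $M$ bound the operator norms of the fields in $\Omega$, and set

$$
\rho_j=\frac{e^{\beta H_j}}{\operatorname{Tr}e^{\beta H_j}}
=\bigotimes_{i=1}^n\frac{e^{\beta a_{ij}}}{\operatorname{Tr}e^{\beta a_{ij}}},
\qquad
\beta=\frac1{8M\sqrt{n\log n}}.
$$

For two states of qubits, this means

$$
H_1=\sum_i u_iZ_i,\qquad H_2=\sum_i(v_iX_i+w_iZ_i),
$$

where $(u_i,v_i,w_i)$ runs over a grid in a small fixed cube around $(1,1,0)$.

**Proposition 4 (Upper bound of quantum risk).** *For $n\ge2$, the grid dataset is sufficient, and every unitary $W$ satisfies*

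$$
R(W)\le C\,n^{1/2+1/D}\sqrt{\log n}\,\Big(\sqrt{\hat R(W)}+n^{-4}\Big).
$$

For large $n$ and $\epsilon\ge1/n$, the contribution of $n^{-4}$ is at most $\epsilon/2$. This gives the lower bound in Theorem 1.

### D. Maximum tolerance of product datasets

The next statement supplies the other half of Theorem 1.

**Proposition 5.** *Let $n$ be sufficiently large and $1/n\le\epsilon\le1/2$. For every dataset of $t$ product states, some unitary $W$ has $R(W)\ge\epsilon$ and*

$$
\hat R(W)\le C\epsilon^2\log^2(2/\epsilon)\,n^{-1-2/D}\log n.
$$

Strongly polarized inputs are concentrated on a small subspace, on which we let $W$ act trivially. For the remaining inputs, the pigeonhole principle gives many pairs of nearly identical sites. We build $W$ from the swaps of these pairs.

The same removal of strongly polarized inputs applies when $t$ grows with $n$.

**Proposition 6.** *For every $\eta>0$ there is $c_\eta>0$ such that every $n$-qubit product dataset with $\Delta_{1/2}\ge\eta$ has at least $c_\eta e^{c_\eta n}$ members.*

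**Remark 1.** Exponentially many product states do give constant tolerance. For the $2^{n+1}$ states of the computational and Hadamard bases, Hofmann's bound [4] gives $R\le\hat R/2$.

**Remark 2.** Proposition 3 is a Cheeger-type inequality of the kind associated with quantum expanders. Constant expansion is possible with depth-one entangling circuits [13]. Proposition 3 identifies the best order of trace-norm expansion, $n^{-1/D}$, available from $t$ bounded fields without interactions.

## III. Applications

### A. Applications to learning from imperfect labels

Take the grid dataset with $d=t=2$. Suppose each label is within trace norm $\eta$ of $U\rho_jU^\dagger$, and the model fits each label to within $\eta$. Then $\hat R\le4\eta^2$, so

$$
R\le Cn^{5/6}\sqrt{\log n}\,(\eta+n^{-4}).
$$

This holds for targets and models of any circuit size. Conversely, for any two product inputs, Proposition 5 gives two targets at mutual risk at least $1/2$ whose labels differ by $O(n^{-5/6}\sqrt{\log n})$. The label accuracy needed for a small constant risk is therefore $n^{-5/6}$, up to logarithms, whatever the learning algorithm.

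### B. Applications to global control

Inhomogeneous fields can steer uncoupled systems individually [14, 15], and time-optimal selective pulses are known for pairs of spins [16]. Our proof gives the optimal scaling with the number of systems. A *pulse* is a finite sequence of evolutions under the $\pm H_j$. We measure its action on a site by the Hilbert–Schmidt operator norm of the difference between the induced channel and the identity.

**Corollary 7.** *For the grid fields, any chosen site, and any $\eta\in(0,1)$, there is a pulse of duration at most $C\eta^{-1/(D+1)}n^{1/D}$ whose action on that site is at least $c$ and whose actions on all other sites sum to at most $\eta$. For any uniformly bounded fields and $\eta\le c/2$, achieving this for every site requires duration $\Omega(n^{1/D})$.*

Two global fields can thus single out one of $n$ qubits in time $\Theta(n^{1/3})$.

## IV. Concluding remarks

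Two product states determine an arbitrary unitary with only a polynomial loss of accuracy. For every fixed number of product states, the optimal exponent is governed by the number of basis-independent parameters at one site.

At fixed risk, our bounds differ by a factor $\log^2n$. The constants, including the size of $\Omega$, come partly from compactness and have not been estimated. Tolerance measures what a small training error certifies. It does not bound the cost of estimating or minimizing that error.

It would be interesting to find the exact logarithmic factor, to interpolate between Theorem 1 and Proposition 6 for growing $t$, and to allow models that are general channels.

## Appendix: Proofs of the main results

### 1. Elementary product states

*Proof of Proposition 2.* Suppose $t\le n$, and let $S_j$ be the set of pure qubits of $\rho_j$. For a set $A$ of qubits, put $\Gamma(A)=\{j:S_j\cap A\ne\emptyset\}$. Choose a minimal nonempty $A$ with $|\Gamma(A)|\le|A|$. One exists because the set of all qubits satisfies the inequality.

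The sets $S_j\cap A$, for $j\in\Gamma(A)$, have distinct representatives. Otherwise, Hall's theorem gives $J\subseteq\Gamma(A)$ such that $B=A\cap\bigcup_{j\in J}S_j$ has $0<|B|<|J|\le|A|$. Then $|\Gamma(A\setminus B)|\le|A|-|J|<|A\setminus B|$, contradicting minimality.

Choose a product vector $\varphi$ on $A$ whose factor at the representative of $j$ is orthogonal to the corresponding factor of $\rho_j$. The projector $P=|\varphi\rangle\langle\varphi|\otimes I$ annihilates $\rho_j$ for $j\in\Gamma(A)$. The other inputs are maximally mixed on $A$. Hence the nonscalar unitary $I-2P$ commutes with every input, and the dataset is insufficient.

For $\mathcal D_1$, take

$$
P=|1\rangle\langle1|\otimes\big(I-|+\rangle\langle+|^{\otimes(n-1)}\big),\qquad W=I-2P.
$$

Then $\operatorname{Tr}W=2$, so $R(W)\ge1/2$. Moreover, $W$ fixes $|+\rangle^{\otimes n}$. Every other input is diagonal with operator norm $2/N$, and $P$ differs from a diagonal projector by a rank-one projector. Thus $\|[W,\rho_j]\|_1\le8/N$. ∎

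### 2. Pulses and frequency coordinates

For $a\in\mathfrak g$, write $\hat a=\mathrm i[a,\cdot\,]$. Let $G\subset SO(\mathfrak g)$ be the group of conjugations by $d\times d$ unitaries. It is compact, connected and simple as an abstract group. The map $a\mapsto\hat a$ identifies $\mathfrak g$ with its Lie algebra, and $g\hat ag^{-1}=\widehat{ga}$. We also let $G$ act on the complexification $\mathfrak g_{\mathbb C}$.

Put $\nu(g)=\|g-1\|$, using the operator norm. This function is subadditive and conjugation invariant. Since $gh-hg=(g-1)(h-1)-(h-1)(g-1)$, the commutator $[\![g,h]\!]=ghg^{-1}h^{-1}$ satisfies

$$
\nu([\![g,h]\!])\le2\nu(g)\nu(h).\tag{S1}
$$

A pulse $w=((j_1,s_1),\dots,(j_r,s_r))$, with $s_k\in\mathbb R$, has duration $\sum_k|s_k|$. Its value at $x=(a_1,\dots,a_t)$ is

$$
w(x)=e^{s_1\hat a_{j_1}}\cdots e^{s_r\hat a_{j_r}}\in G.
$$

Pulses are multiplied by concatenation and inverted by reversing the order and the signs.

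Besides Hoeffding's inequality, we use two standard facts.

* **Chow's theorem** [17]. If the $\hat a_j$ generate the Lie algebra of the compact connected group $G$, then every element of $G$ equals $w(x)$ for a pulse $w$ of uniformly bounded duration.
* **Burkholder's inequality** [18]. For $p\ge2$, martingale differences satisfy $\|\sum_l m_l\|_{L^p}\le C_p(\sum_l\|m_l\|_{L^p}^2)^{1/2}$. We apply this entrywise to matrices of fixed size.

Chow's theorem applies at $x_*$. Indeed, suitable polynomials in $\hat a_1$ applied to $a_2$ give every off-diagonal matrix unit, and these generate $\mathfrak g_{\mathbb C}$.

**Lemma S1.** *There are pulses $u_1,\dots,u_D$ and smooth real functions $\theta_1,\dots,\theta_D$ forming a coordinate chart of $L$ near $x_*$, such that $e^{\mathrm i\theta_m(x)}$ is a simple eigenvalue of $u_m(x)$ different from $\pm1$.*

*Proof.* Conjugation by a unitary with eigenphases $\alpha_k$ has eigenvalue $e^{\mathrm i(\alpha_k-\alpha_l)}$ on the matrix unit $E_{kl}$ of its eigenbasis. Call this element of $G$ *generic* if these numbers, for $k\ne l$, are distinct. None then equals its inverse, so they are simple eigenvalues different from $\pm1$. Whenever $w(x_*)$ is generic, each of them defines a smooth phase of $w(x)$ near $x_*$.

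By the inverse function theorem, it suffices to show that a vector $\xi\in L$ annihilated by the differentials of all these phases is zero. We use a cocycle argument of the kind familiar from deformation theory [19].

Define $\kappa(w)\in\mathfrak g$ by $\widehat{\kappa(w)}=(\partial_\xi w)(x_*)\,w(x_*)^{-1}$. Then

$$
\kappa(ww')=\kappa(w)+w(x_*)\kappa(w').
$$

If $w(x_*)$ is generic, first-order perturbation theory gives the phase derivatives as $\kappa(w)_{kk}-\kappa(w)_{ll}$ in its eigenbasis. These vanish and $\kappa(w)$ is traceless, so $\kappa(w)$ has zero diagonal in that basis.

Suppose $v(x_*)=1$. Choose $w$ such that $w(x_*)$ is generic and its eigenbasis diagonalizes $\kappa(v)$. Both $\kappa(w)$ and $\kappa(vw)=\kappa(v)+\kappa(w)$ have zero diagonal, so $\kappa(v)=0$. It follows that $\kappa(w)$ depends only on $g=w(x_*)$.

Since $|\kappa(w)|$ is at most $|\xi|$ times the duration of $w$, Chow's theorem shows that $\kappa$ is bounded on $G$. The isometric action $y\mapsto gy+\kappa(g)$ therefore has a bounded orbit, and it fixes the circumcenter $y$ of that orbit. Hence $\kappa(g)=y-gy$. Differentiating along the pulse $(j,s)$ at $s=0$ gives $\xi_j=\mathrm i[y,a_j]$.

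Because $\xi_1$ is diagonal and $a_1$ has distinct eigenvalues, $y$ is diagonal. Because $(\xi_2)_{1k}=\mathrm i(y_{11}-y_{kk})$ is real, $y$ is scalar. Thus $\xi=0$. ∎

**Lemma S2.** *For each $\gamma>0$, there are $\gamma'\in(0,\gamma]$, a finite set $\mathcal F$ of pulses, and a neighborhood of $x_*$ with the following property. Let $x$ lie in this neighborhood, let $g,h\in G$ satisfy $\nu(g),\nu(h)\ge\gamma$, and write $h_f=f(x)hf(x)^{-1}$. Then*

$$
\max_{f\in\mathcal F}\nu([\![g,h_f]\!])\ge\gamma',
\qquad
\sum_{f\in\mathcal F}(h_f-1)^\dagger(h_f-1)\ge\gamma'\,1.\tag{S2}
$$

*Proof.* The conjugates of $h\ne1$ generate $G$. They cannot all commute with $g\ne1$, and they have no common nonzero fixed vector in $\mathfrak g_{\mathbb C}$. Finitely many conjugates witness both facts, and the conjugating elements are values of pulses at $x_*$. Both inequalities therefore hold, with some positive constant, in a neighborhood of $(x_*,g,h)$. Take a finite subcover of the compact set of pairs with $\nu(g),\nu(h)\ge\gamma$. ∎

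### 3. A resonant pulse hidden in noise

Set $p=D+1$. Fix $m$, and write $u=u_m$ and $\theta=\theta_m$. Let $e(x)$ be a unit eigenvector of $u(x)$ for $e^{\mathrm i\theta(x)}$.

The $G$-orbit of a nonzero vector spans $\mathfrak g$. We can therefore fix a pulse $f$ such that $b(x)=f(x)a_1$ satisfies $|\langle e(x),b(x)\rangle|\ge c$ near $x_*$. The rotation $e^{s\hat b(x)}$ is the value of the pulse $f\,(1,s)\,f^{-1}$.

For $\phi\in\mathbb R^\ell$, define a pulse $g^\phi=g_\ell$ by

$$
g_0=1,\qquad g_l=e^{\phi_l\hat b}\,u\,g_{l-1}.
$$

Its duration is at most $C\ell+\sum_l|\phi_l|$. Let the $\phi_l$ be independent centered Gaussians of variance $\sigma^2/\ell$, where $0<\sigma\le1$. For a chosen point $x_o$, put $\theta_o=\theta(x_o)$ and

$$
v_l=\frac\sigma\ell\cos(l\theta_o),\qquad h=(g^\phi)^{-1}g^{\phi+v}.
$$

The density of $\phi+v$ with respect to the law of $\phi$ has second moment $\exp(\ell|v|^2/\sigma^2)\le\exp(1)$. By Cauchy–Schwarz, every nonnegative function $F$ satisfies

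$$
\mathbb EF(\phi+v)\le2\big(\mathbb EF(\phi)^2\big)^{1/2}.\tag{S3}
$$

This is the usual Cameron–Martin estimate. Its right side does not depend on $x_o$.

**Lemma S3.** *There are constants $\sigma,\gamma_1,\ell_0>0$ and a neighborhood of $x_*$ such that, for all $x_o,x$ in it and all $\ell\ge\ell_0$,*

$$
\Pr[\nu(h(x_o))\ge\gamma_1]\ge\frac34,
\qquad
\|\nu(h(x))\|_{L^p}\le\frac{C}{\ell\,|\theta(x)-\theta_o|}.
$$

*Proof.* Constants in this proof are independent of $\sigma$ and $\ell$. Evaluate all pulses at $x$. For $s\in[0,1]$, let $h_s=(g^\phi)^{-1}g^{\phi+sv}$, and let $g_l$ now denote the partial products for $\phi+sv$. Differentiation gives

$$
\frac{dh_s}{ds}=h_s\hat y_s,\qquad y_s=\sum_{l=1}^\ell v_l\,g_l^{-1}b.\tag{S4}
$$

In particular, $|y_s|\le C\sigma$ and $\nu(h)\le C\int_0^1|y_s|\,ds$.

Put $E_l=g_l-ug_{l-1}$. By Taylor's formula, $E_l$ equals $\phi_l\hat b\,ug_{l-1}$ plus a remainder of norm at most $C(|v_l|+\phi_l^2)$. The first terms are martingale differences with $L^p$ norm at most $C\sigma/\sqrt\ell$. The remainders have $L^p$ norm at most $C\sigma/\ell$. Hence, for deterministic matrices $A_l$ of norm at most one,

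$$
\Big\|\sum_{l=1}^\ell A_lE_l\Big\|_{L^p}\le C\sigma.\tag{S5}
$$

*Away from resonance.* Let $z=e^{-\mathrm i\theta_o}$ and $T=\sum_{l=1}^\ell z^lg_l$. Since the $g_l$ are real orthogonal matrices, $y_s=(\sigma/\ell)\operatorname{Re}(T^\dagger)b$. Summation by parts gives

$$
(1-zu)T=\sum_{l=1}^\ell z^lE_l+zu-z^{\ell+1}ug_\ell.
$$

By (S5), the right side has $L^p$ norm at most $C$. The matrix $u(x)$ is normal. In a small enough neighborhood of $x_*$, its eigenvalue nearest to $e^{\mathrm i\theta_o}$ is $e^{\mathrm i\theta(x)}$. Thus $\|(1-zu)^{-1}\|\le C/|\theta(x)-\theta_o|$. The second assertion follows from (S4) and Minkowski's inequality.

*At resonance.* Take $x=x_o$, and put $\bar y=\ell^{-1}\sum_l\cos(l\theta_o)u^{-l}b$. Then

$$
\langle e,\bar y\rangle=\langle e,b\rangle\Big(\frac12+\frac1{2\ell}\sum_{l=1}^\ell e^{-2\mathrm il\theta_o}\Big).
$$

The geometric sum is bounded because $e^{\mathrm i\theta_o}$ stays away from $\pm1$. Hence $|\bar y|\ge c$ for $\ell\ge\ell_0$.

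Since $g_l-u^l=\sum_{k\le l}u^{l-k}E_k$, inequality (S5) gives $\mathbb E|y_s-\sigma\bar y|\le C\sigma^2$. Integrating (S4) and using $\nu(h_s)\le C\sigma$, we obtain

$$
\mathbb E\|h-1-\sigma\hat{\bar y}\|\le C\sigma^2,
\qquad \|\sigma\hat{\bar y}\|\ge c\sigma.
$$

Fix $\sigma$ small enough and apply Markov's inequality. ∎

### 4. Isolating a site

We restore the index $m$, writing $g_m^\phi$ and $h_m$, and use common constants in Lemma S3 for all $m$.

Starting from $\gamma_1$, apply Lemma S2 successively $pD$ times, with $\gamma_{r+1}=\gamma_r'$. Let $\mathcal F$ be the union of the resulting finite sets. Choose the cube $\Omega$ inside all neighborhoods used so far, and small enough that

$$
\max_m|\theta_m(x)-\theta_m(x')|\ge c|x-x'|\qquad(x,x'\in\Omega).
$$

All these choices depend only on $d$ and $t$.

Let $x_1,\dots,x_n\in\Omega$ be $\delta$-separated. Put $\ell=\lceil\Lambda/\delta\rceil$, where $\Lambda\ge\ell_0$ is a free parameter. The constants below do not depend on $\Lambda$.

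Give operators on the $n$ sites the norm $\|\psi\|_2^2=\operatorname{tr}\psi^\dagger\psi$. A pulse acts on them through conjugation by the corresponding product of the $e^{\mathrm isH_j}$. On $(\mathbb CI\oplus\mathfrak g_{\mathbb C})^{\otimes n}$, this action is the unitary map

$$
\pi(w)=\bigotimes_{i=1}^n\big(1\oplus w(x_i)\big).
$$

Define

$$
\mu_\psi(w)=\|\pi(w)\psi-\psi\|_2,
\qquad
\mathcal E(\psi)=\sum_{f\in\mathcal F}\mu_\psi(f)^2+\sum_{m=1}^D\mathbb E\,\mu_\psi(g_m^\phi)^2.
$$

The function $\mu_\psi$ is subadditive and invariant under inversion. The quadratic form $\mathcal E$ involves no choice of a site.

**Lemma S4.** *For every site $o$ and operator $\psi$, there is a pulse $q$ of duration at most $C\ell$ such that*

$$
\nu(q(x_o))\ge\gamma_{pD},\qquad
\sum_{i\ne o}\nu(q(x_i))\le C\Lambda^{-p},\qquad
\mu_\psi(q)\le C\sqrt{\mathcal E(\psi)}.
$$

*Proof.* Partition the sites other than $o$ into classes $X_1,\dots,X_D$, placing $i$ in a class $X_m$ for which $|\theta_m(x_i)-\theta_m(x_o)|$ is largest. A ball of radius $r\ge\delta$ contains at most $C(r/\delta)^D$ of the points. Since $p>D$, Lemma S3 and summation over dyadic shells give

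$$
\mathbb E\sum_{i\in X_m}\nu(h_m(x_i))^p
\le C\ell^{-p}\sum_{i\ne o}|x_i-x_o|^{-p}
\le C\Lambda^{-p}.
$$

By (S3), $\mathbb E\mu_\psi(h_m)\le3\sqrt{\mathcal E(\psi)}$. The expected duration of $h_m$ is at most $C\ell$.

Each of these three quantities exceeds five times its bound with probability at most $1/5$. As $3/5+1/4<1$, we can fix a realization of $h_m$ for which none does and $\nu(h_m(x_o))\ge\gamma_1$.

Let $k_1,\dots,k_{pD}$ be a list containing each $h_m$ exactly $p$ times. Set

$$
q_1=k_1,\qquad q_{r+1}=[\![q_r,\,f_rk_{r+1}f_r^{-1}]\!].
$$

By the first inequality in (S2), we can choose $f_r\in\mathcal F$ so that $\nu(q_{r+1}(x_o))\ge\gamma_{r+1}$. Take $q=q_{pD}$. For $i\in X_m$, inequality (S1) and $\nu\le2$ give

$$
\nu(q(x_i))\le C\prod_{m'=1}^D\nu(h_{m'}(x_i))^p\le C\,\nu(h_m(x_i))^p.
$$

Summing proves the second bound. Finally, $q$ is a product of boundedly many pulses from $\mathcal F\cup\{h_1,\dots,h_D\}$ and their inverses. This bounds its duration and $\mu_\psi(q)$. ∎

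*Proof of Proposition 3.* The traceless operators form the orthogonal sum of the sectors $\mathfrak g_{\mathbb C}^{\otimes S}\otimes I$, over nonempty sets $S$ of sites. Every $\pi(w)$ preserves these sectors.

Let $\psi$ be a unit vector in the sector of $S$. Choose $o\in S$ and take $q$ from Lemma S4. Apply the second inequality in (S2) to $q(x_o)$, tensored with the identity on the other sites. For some $f\in\mathcal F$, applying $(fqf^{-1})(x_o)$ to site $o$ alone then moves $\psi$ by at least $c$.

This one-site map differs from $\pi(fqf^{-1})$ in operator norm by at most $\sum_{i\ne o}\nu(q(x_i))$. Consequently,

$$
c\le\mu_\psi(fqf^{-1})+C\Lambda^{-p}\le C\sqrt{\mathcal E(\psi)}+C\Lambda^{-p}.
$$

Fix $\Lambda$ to be a sufficiently large constant. Then $\mathcal E(\psi)\ge c$. Since $\mathcal E$ is additive over sectors,

$$
\mathcal E(\psi)\ge c\|\psi\|_2^2\qquad\text{whenever }\operatorname{tr}\psi=0.\tag{S6}
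$$

Now take $\psi=W-(\operatorname{tr}W)I$, so that $\|\psi\|_2^2=1-|\operatorname{tr}W|^2$. The operator $\pi(w)W-W$ has operator norm at most two. Integrating along a pulse $w$ of duration $s$ therefore gives

$$
\mu_\psi(w)^2\le\frac2N\|\pi(w)W-W\|_1\le\frac{2s}N\max_j\|[H_j,W]\|_1.
$$

Every pulse appearing in $\mathcal E$ has expected duration at most $C/\delta$. Combining this with (S6) proves the proposition. ∎

*Proof of Corollary 7.* Apply Lemma S4 with $\psi=0$, $\delta=cn^{-1/D}$ and $\Lambda=C\eta^{-1/p}$.

For the converse, change the basis at each site so that $x_i\in L$. Among $n$ points in a bounded subset of $L$, two satisfy $|x_i-x_{i'}|\le Cn^{-1/D}$. A pulse of duration $s$ has $\|w(x_i)-w(x_{i'})\|\le Csn^{-1/D}$. Addressing site $i$ requires this difference to be at least $c-\eta$. ∎

### 5. From fields to training states

*Proof of Proposition 4.* A unitary that commutes with every $\rho_j$ commutes with every $H_j$. Sufficiency thus follows from Proposition 3.

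Put $B=\beta H_j$. In the maximally mixed state, $B$ is distributed as a sum of $n$ independent centered variables bounded by $\beta M$. Let $\Pi$ be its spectral projector for $|B|>1/2$. Hoeffding's bounds give

$$
\operatorname{tr}\Pi\le2n^{-8},\qquad
\operatorname{tr}e^{B}\le2,\qquad\operatorname{tr}e^{2B}\le2,
$$

and $\operatorname{tr}B^2\le1$. With $B_0=B(I-\Pi)$, Cauchy–Schwarz yields

$$
\|B-B_0\|_1+\|e^B-e^{B_0}\|_1\le CNn^{-4}.
$$

Since $\|B_0\|\le1/2$, we have $\|[B_0^k,W]\|_1\le k2^{1-k}\|[B_0,W]\|_1$. Summing the exponential series gives

$$
\|[e^{B_0},W]\|_1\ge(2-\sqrt e)\,\|[B_0,W]\|_1.
$$

Finally, $e^B=N(\operatorname{tr}e^B)\rho_j$ and $\|[\rho_j,W]\|_1^2\le t\hat R(W)$. Therefore

$$
\frac{\|[H_j,W]\|_1}{N}\le\frac C\beta\Big(\sqrt{\hat R(W)}+n^{-4}\Big).
$$

Insert this into Proposition 3 with $\delta=cn^{-1/D}$. ∎

### 6. Models that product datasets fail to detect

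Write $\rho_{ij}=(I+r_{ij})/d$ with $r_{ij}\in\mathfrak g$, and put $K_j=\sum_i|r_{ij}|^2$. Given $K>0$, call $j$ *light* if $K_j\le K$ and *heavy* if $K_j>16dK$.

**Lemma S5.** *For every projector $P$, there is a projector $P'\le P$ with $\operatorname{tr}(P-P')\le te^{-2K}$ such that*

$$
\|[P',\rho_j]\|_1\le
\begin{cases}
2e^{-2K},&j\text{ heavy},\\[2pt]
\|[P,\rho_j]\|_1+2\sqrt{te^{-K}},&j\text{ light}.
\end{cases}
$$

*Proof.* For heavy $j$, consider $O_j=\sum_i r_{ij}^{(i)}$, which commutes with $\rho_j$. Its mean is zero in $I/N$ and $K_j$ in $\rho_j$. In either state, its summands are independent and bounded by $\sqrt d\,|r_{ij}|$. Let $\Pi_j$ be its spectral projector for $O_j\ge K_j/2$. Hoeffding's inequality gives

$$
\max\{\operatorname{tr}\Pi_j,\ \operatorname{Tr}[(I-\Pi_j)\rho_j]\}\le e^{-K_j/(8d)}\le e^{-2K}.
$$

Let $P'$ project onto the intersection of the range of $P$ with the kernels of all these $\Pi_j$. Counting dimensions bounds $\operatorname{tr}(P-P')$. For heavy $j$, the identity $P'\rho_j=P'(I-\Pi_j)\rho_j$ proves the claim.

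For light $j$, we have $N\operatorname{Tr}\rho_j^2=\prod_i(1+|r_{ij}|^2)\le e^K$. Hence

$$
\|(P-P')\rho_j\|_1\le\sqrt{\operatorname{Tr}(P-P')\operatorname{Tr}\rho_j^2}\le\sqrt{te^{-K}}.\qquad∎
$$

*Proof of Proposition 5.* Consider the $t+1$ disjoint intervals $(K,16dK]$ with $K=10(16d)^b\log n$ and $0\le b\le t$. One contains none of the $K_j$. Fix that $K$. Then $10\log n\le K\le C\log n$, and every input is light or heavy.

Let $x_i$ be the tuple $(r_{ij})_{j=1}^t$ with its heavy entries replaced by zero. Local changes of basis preserve the tolerance, so we may assume $x_i\in L$. Since $\sum_i|x_i|^2\le tK$, at least $n/2$ sites satisfy $|x_i|\le\varrho$, where $\varrho=\sqrt{2tK/n}$.

Partition this ball of $L$ into at most $n/4$ cells of diameter at most $\gamma=C\varrho n^{-1/D}$. Pairing sites within cells leaves at most one site per cell unpaired. We obtain at least $n/8$ disjoint pairs.

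The projector $A$ onto the antisymmetric subspace of a pair has normalized trace $\alpha=(d-1)/(2d)\in[1/4,1/2)$. Let $k\ge1$ be the largest integer with $\alpha^k\ge\epsilon/2$. Then $\alpha^k<2\epsilon$ and $k\le\log_2(2/\epsilon)\le n/8$. Let $P$ be the product of the antisymmetric projectors of $k$ of our pairs.

Fix a light $j$ and a pair $(i,i')$, and put $\omega=\rho_{ij}\otimes\rho_{i'j}$. Because $A$ commutes with $\rho_{ij}\otimes\rho_{ij}$,

$$
\|[A,\omega]\|_1\le2\|\rho_{ij}-\rho_{i'j}\|_1\le2\gamma.
$$

Bounding $\omega$ by its operator norm also gives $\|A\omega\|_1=\|\omega A\|_1\le\alpha(1+\sqrt d\,\varrho)^2$. Replace $A\omega$ by $\omega A$ one pair at a time. Since $k\varrho\to0$ as $n\to\infty$, we get

$$
\|[P,\rho_j]\|_1\le2k\gamma\,\alpha^{k-1}(1+\sqrt d\,\varrho)^{2k}\le Ck\epsilon\gamma.
$$

Take $P'$ from Lemma S5 and put $W=I-2P'$. For every $j$,

$$
\|[W,\rho_j]\|_1\le C(k\epsilon\gamma+n^{-5})\le Ck\epsilon\gamma.
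$$

Squaring gives the stated bound on $\hat R(W)$.

Finally, $\tau=\operatorname{tr}P'$ lies in $[\epsilon/2-tn^{-20},\,1/2]$, and $R(W)=\frac N{N+1}\,4\tau(1-\tau)$. The function $4\tau(1-\tau)$ increases on $[0,1/2]$ and is at least $3\epsilon/2$ at $\tau=\epsilon/2$. Thus $R(W)\ge\epsilon$ for large $n$. ∎

*Proof of Proposition 6.* We may assume $\eta\le1$. Put $m=\lceil16/\eta\rceil$ and $K_*=\log(128t/\eta)$. For some $K=32^bK_*$ with $0\le b<m$, at most $t/m$ inputs are neither light nor heavy. They contribute at most $4/m\le\eta/4$ to any empirical risk.

Choose a qubit $i$ with $\sum_{j\text{ light}}|r_{ij}|^2\le tK/n$. Let $P$ be $|0\rangle\langle0|$ on that qubit, so that $\|[P,\rho_j]\|_1\le2|r_{ij}|$. Take $P'$ from Lemma S5 and put $W=I-2P'$. Then $|\operatorname{tr}W|\le1/64$, so $R(W)\ge1/2$. Consequently,

$$
\eta\le\hat R(W)\le\frac\eta4+\frac{32K}n+32te^{-K}\le\frac\eta2+\frac{32K}n.
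$$

It follows that $\log(128t/\eta)\ge\eta n/(64\cdot32^m)$, which proves the claim. ∎
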